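\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\DeclareMathOperator{\proj}{proj}

\begin{document}

\title[Wasserstein projection under misspecification]{Minimax rates for log-concave Wasserstein projection under misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Wasserstein projection, log-concave density, misspecification, minimax lower bound}

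\begin{abstract}
Matsuda and Wong estimate a univariate distribution by projecting the empirical measure onto the log-concave distributions in the $2$-Wasserstein distance. We determine how far their risk bounds can be improved, the target being the projection of the sampling distribution. If only a moment of order $q \in [2,\infty)$ is bounded, the minimax squared Wasserstein risk has exact order $n^{-1+1/q}\log n$. The order is $(\log n)(\log\log n)/n$ under an exponential moment bound, $1/n$ for bounded data, and $(\log n)/n$ for log-concave data of bounded variance. The projection estimator attains all four rates. In the first three settings, the earlier bounds were no better than $n^{-1/2}$. The main tools are a contaminated truncated exponential distribution, for the lower bounds, and a sharp stability inequality for the projection, for the upper bounds.
\end{abstract}

\maketitle

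\section{Introduction}

This paper identifies the accuracy with which the closest log-concave approximation of a distribution on $\bR$ can be learned from data. Both closeness and accuracy are measured in the quadratic Wasserstein distance $\cW_2$.

Write $\proj\mu$ for the log-concave distribution nearest to $\mu$ in $\cW_2$. Given the empirical measure $\mu_n$ of $n$ independent observations from $\mu^*$, Matsuda and Wong \cite{MW26} study the \emph{Wasserstein projection estimator} $\hat\mu_n := \proj\mu_n$. They do not require $\mu^*$ to be log-concave, so the target is $\proj\mu^*$. Their risk bounds come from the contraction inequality
\begin{equation} \label{eqn:contraction}
\cW_2(\hat\mu_n,\proj\mu^*) \leq \cW_2(\mu_n,\mu^*)
\end{equation}
and from results on empirical measures \cite{BL19,FG15}. The resulting bound on the squared risk has order
\begin{equation} \label{eqn:old.rate}
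n^{-1/2}+n^{-1+2/q}
\end{equation}
under a moment of order $q>2$, $q\neq4$. If $\mu^*$ is log-concave it has order $(\log n)/n$, and the logarithm disappears when the support is also bounded \cite[Propositions 2.15 and 4.5]{MW26}.

Inequality \eqref{eqn:contraction} cannot give more under moment conditions. The expected square of its right-hand side has order $n^{-1/2}$ already for a fair coin, and it does not tend to zero uniformly under a second moment bound. This leaves open what the projection estimator actually achieves, and whether another estimator does better.

We answer both questions up to constant factors (Theorems \ref{thm:general} and \ref{thm:rates}). The minimax squared risk and the worst-case squared risk of $\hat\mu_n$ both have order
\begin{itemize}
\item $n^{-1+1/q}\log n$ over all distributions with $\bE|X|^q\leq1$, for each $2\leq q<\infty$;
\item $(\log n)(\log\log n)/n$ over all distributions with $\bE e^{|X|}\leq2$;
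\item $1/n$ over all distributions on $[-1,1]$;
\item $(\log n)/n$ over log-concave distributions with variance at most $1$.
\end{itemize}
Thus \eqref{eqn:old.rate} improves by a power of $n$ for every $q$, whereas the logarithm in the well-specified bound cannot be removed. With exponential tails, misspecification costs exactly a factor $\log\log n$.

One example explains the first two rates. Remove a tail of mass $p$ from the exponential distribution, which moves it by order $\sqrt p$ in $\cW_2$. Then add an atom at a distant point $M$. An atom of mass only about $p/(M\log M)$ suffices to move the projection by order $\sqrt p$ again (Proposition \ref{prop:example}). The harder task is to show that nothing worse can happen. We do this by replacing the right-hand side of \eqref{eqn:contraction} with a distance of Anderson--Darling type between distribution functions (Theorem \ref{thm:stability}).

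The closest earlier work concerns maximum likelihood. The Kullback--Leibler projection onto log-concave densities was developed in \cite{DSS11}. Barber and Samworth \cite{BS21} showed that, on the line, the worst-case squared Hellinger error of its empirical version is $n^{-1/2+1/(2q)}$ up to logarithms, under a $q$-th moment bound and a non-degeneracy condition. The device of placing mass of order $1/n$ at distance $n^{1/q}$ appears in their lower bound. Root-$n$ convergence of minimum $\cW_1$ estimators in regular misspecified parametric models is treated in \cite{BJGR19}, and Wasserstein minimax rates for smooth densities in \cite{NB22}. Further shape constraints suited to Wasserstein projection are identified in \cite{ZM26}. We are not aware of an earlier improvement of \eqref{eqn:old.rate} for $\hat\mu_n$.

Section \ref{sec:prelim} collects the facts that we quote. The lower bounds are constructed in Section \ref{sec:lower}, and the stability inequality is proved in Section \ref{sec:stability}. Section \ref{sec:rates} combines them, and Section \ref{sec:discussion} lists what remains open.

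\section{Wasserstein projection and minimax risk} \label{sec:prelim}

\subsection{The log-concave projection}
Let $\cP_2(\bR)$ be the set of distributions with finite second moment. We write $F_\mu$ and $Q_\mu$ for the distribution and quantile functions of $\mu$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$. Then $\cW_2(\mu,\nu)=\|Q_\mu-Q_\nu\|$. The symbols $\lesssim$ and $\asymp$ hide universal constants unless stated otherwise.

We use the following facts from \cite[Sections 2 and 4]{MW26}.
\begin{itemize}
\item[(F1)] The set $\cQ_{lc}$ of quantile functions of log-concave distributions consists of the constants and the $C^1$ functions $Q$ for which $1/Q'$ is positive and concave on $(0,1)$. It is a closed convex cone in $L^2(0,1)$.
\item[(F2)] The map $\proj$ is well defined and $1$-Lipschitz on $(\cP_2(\bR),\cW_2)$. It preserves the mean and commutes with invertible affine maps.
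\item[(F3)] If $\mu$ is compactly supported and is not a point mass, the same is true of $\proj\mu$.
\end{itemize}
For $Q=Q_\mu$ and $P=Q_{\proj\mu}$, the first-order condition reads
\begin{equation} \label{eqn:foc}
\langle P-Q,\tilde Q-P\rangle\geq0,\qquad \tilde Q\in\cQ_{lc}.
\end{equation}
Since $\cQ_{lc}$ is a cone, $\langle P-Q,P\rangle=0$ and $\|P\|\leq\|Q\|$.

\subsection{Minimax risk}
For $\cM\subset\cP_2(\bR)$, put
\[
\cR_n(\cM):=\inf_{\tilde\mu_n}\sup_{\mu^*\in\cM}\bE\big[\cW_2^2(\tilde\mu_n,\proj\mu^*)\big].
\]
The infimum is over all estimators based on $n$ independent observations from $\mu^*$, whether or not their values are log-concave. Let $d_H^2(\mu,\nu):=\int(\sqrt{\dd\mu}-\sqrt{\dd\nu})^2$. Le Cam's two-point method \cite[Chapter 2]{T09} gives
\begin{equation} \label{eqn:lecam}
d_H^2(\mu,\nu)\leq\frac1{4n}\quad\Longrightarrow\quad
\cR_n(\{\mu,\nu\})\geq\frac1{16}\cW_2^2(\proj\mu,\proj\nu).
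\end{equation}
The projection preserves the mean, so two Bernoulli distributions with parameters $1/2$ and $1/2+c/\sqrt n$, for a small $c>0$, show that
\begin{equation} \label{eqn:parametric}
\cR_n(\{\mu:\mu([0,1])=1\})\gtrsim1/n.
\end{equation}

\section{Lower bounds} \label{sec:lower}

\subsection{A truncated tail and a distant atom}
Fix $M\geq1000$ and $e^{-M/2}\leq\epsilon\leq M^{-2}$, and set
\[
p:=\frac{\epsilon M\log M}{80}\in(0,1),\qquad s:=\log\frac1p.
\]
Let $\lambda_0$ be the standard exponential distribution conditioned on $[0,s]$, and let
\begin{equation} \label{eqn:family}
\lambda_\theta:=(1-\theta)\lambda_0+\theta\delta_M,\qquad0\leq\theta\leq\epsilon.
\end{equation}
Note that $\proj\lambda_0=\lambda_0$.

\begin{proposition} \label{prop:example}
We have $\cW_2(\proj\lambda_\epsilon,\lambda_0)\geq\sqrt p/100$.
\end{proposition}

\begin{proof}
Use the variable $t=-\log(1-u)$, so that $L^2(0,1)$ becomes $L^2(e^{-t}\dd t)$ and the exponential distribution has quantile function $E(t)=t$. Every element of $\cQ_{lc}$ is concave in $t$. Indeed, if it is not constant, its $t$-derivative is $(1-u)/h(u)$ with $h$ positive and concave, and this ratio is non-increasing.

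Put $t_0=\log(1/\epsilon)$. Since $p/\epsilon\geq\max\{e^4,\sqrt M\}$, we have
\begin{equation} \label{eqn:parameters}
s+4\leq t_0\leq M/2,\qquad \epsilon M(t_0-s)\geq40p.
\end{equation}
Let $Q_0$, $Q_\epsilon$ and $P$ be the quantile functions of $\lambda_0$, $\lambda_\epsilon$ and $\proj\lambda_\epsilon$. Then $Q_0(t)=-\log(p+(1-p)e^{-t})$. Hence $0\leq E-Q_0\leq\log(1+e^{t-s})$ and
\[
\|E-Q_0\|^2\leq p\int_0^\infty\frac{\log^2(1+w)}{w^2}\dd w=\frac{\pi^2}3p\leq4p.
\]
Also $Q_0\leq Q_\epsilon\leq E$ for $t\leq t_0$, because $\epsilon\leq p$, while $Q_\epsilon=M$ for $t>t_0$.

Suppose that $\|P-Q_0\|<\sqrt p/100$. Then there are $t_1\in[s,s+1]$ and $t_2\in[s+3,s+4]$ at which $|P-Q_0|\leq e^2/100<0.1$. Since $s-\log2\leq Q_0\leq s$ on $[s,\infty)$, the chord of $P$ over $[t_1,t_2]$ has slope at most $1/2$. By concavity,
\[
P(t)\leq s+0.1+\frac{t-t_2}2\leq\frac{s+t}2,\qquad t\geq t_0.
\]
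Now write $Q_\epsilon-P=(M-Q_0)\mathbf 1_{\{t>t_0\}}+Z$. The estimates above give $\|Z\|\leq3\sqrt p$ and $\|E-P\|\leq3\sqrt p$. Using \eqref{eqn:parameters},
\[
\langle Q_\epsilon-P,E-P\rangle\geq\epsilon\cdot\frac M2\cdot\frac{t_0-s}2-9p\geq p>0.
\]
This contradicts \eqref{eqn:foc}.
\end{proof}

\begin{corollary} \label{cor:lower}
If $n\epsilon\geq1$, then $\cR_n(\{\lambda_\theta:0\leq\theta\leq\epsilon\})\gtrsim(M\log M)/n$.
\end{corollary}

\begin{proof}
Let $N=\lceil3\sqrt{n\epsilon}\,\rceil\leq4\sqrt{n\epsilon}$ and $\theta_j=\epsilon j^2/N^2$ for $0\leq j\leq N$. Then
\[
d_H^2(\lambda_{\theta_j},\lambda_{\theta_{j+1}})\leq2\big(\sqrt{\theta_{j+1}}-\sqrt{\theta_j}\big)^2=\frac{2\epsilon}{N^2}\leq\frac1{4n}.
\]
By Proposition \ref{prop:example} and the triangle inequality, the projections of some consecutive pair are at least $\sqrt p/(100N)$ apart. Apply \eqref{eqn:lecam}.
\end{proof}

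\subsection{The well-specified case}
Here a standard hypercube argument suffices, once the exponential tail is given enough curvature to allow $\log n$ separate perturbations.

\begin{proposition} \label{prop:well}
Let $\cM$ consist of the log-concave distributions with variance at most $1$. Then $\cR_n(\cM)\gtrsim(\log n)/n$ for all large $n$.
\end{proposition}

\begin{proof}
Let $N=\lfloor\frac14\log n\rfloor$, and let $f$ be the density on $[0,\infty)$ proportional to $\exp(-x-x^2/(2N))$, with distribution function $F$. Fix a smooth probability density $g$ compactly supported in $(0,1)$. For $\alpha\in\{0,1\}^N$, define
\[
f_\alpha(x)=f(x)+\sum_{j=0}^{N-1}\alpha_j\eta_jg'(x-j),\qquad\eta_j=c\sqrt{f(j)/n},
\]
where $c>0$ is a small constant. On $[j,j+1]$ we have $f\asymp f(j)\geq n^{-3/8}$. Thus $f_\alpha/f-1$ and its first two derivatives are $O(n^{-5/16})=o(1/N)$. For large $n$, every $f_\alpha$ is therefore a log-concave density, and the variances are bounded by a universal constant.

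Changing one coordinate $\alpha_j$ gives $d_H^2\lesssim\eta_j^2/f(j)=c^2/n$, which is at most $1/(4n)$ for small $c$. On $U_j=[F(j),F(j+1)]$, the quantile function of $f_\alpha$ depends only on $\alpha_j$. The $L^1(U_j)$ distance between its two versions is the area between the corresponding distribution functions, namely $\eta_j$. Their squared $L^2(U_j)$ distance is thus at least $\eta_j^2/|U_j|\geq c^2/n$. The $U_j$ have disjoint interiors, so Assouad's lemma \cite[Chapter 2]{T09} gives a risk $\gtrsim N/n$. A fixed rescaling places the family in $\cM$.
\end{proof}

\section{Stability of the projection} \label{sec:stability}

For $a,b\in[0,1]$ and $\sigma>0$, define
\[
\chi(a,b):=\frac{(a-b)^2}{\min\{a+b,\,2-a-b\}},\qquad
\omega_\sigma(x):=\sigma\log\Big(e+\frac{|x|}\sigma\Big),
\]
with $0/0=0$. The function $\chi$ is continuous and satisfies $\chi(a,b)\leq|a-b|$. The weight $\omega_\sigma(x)$ is increasing in $\sigma$.

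\begin{theorem}[Stability] \label{thm:stability}
If $\mu_0$ and $\mu_1$ have second moments at most $\sigma^2$, then
\begin{equation} \label{eqn:stability}
\cW_2^2(\proj\mu_0,\proj\mu_1)\lesssim\int_\bR\chi(F_{\mu_0}(x),F_{\mu_1}(x))\,\omega_\sigma(x)\,\dd x.
\end{equation}
\end{theorem}

\begin{remark}
For the pair $\lambda_0,\lambda_\epsilon$, the factor $\chi$ is at most $\epsilon\mathbf 1_{[0,M]}$ and we may take $\sigma^2=3$. By Proposition \ref{prop:example}, the weight cannot be replaced by a non-decreasing function of $|x|$ that is $o(\log|x|)$.
\end{remark}

We will bound the speed of the projection along the mixture path from $\mu_0$ to $\mu_1$. For $\cW_2$ itself, bounds in terms of distribution functions appear in \cite{J12}, and mixture paths are used in \cite{P18}. Those bounds involve the reciprocal of a density and break down when mass has to cross a gap in the support. Our task is to show that gaps do not harm the projection.

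\subsection{Optimality conditions}
Until the end of Section \ref{sec:trace}, $\mu$ is finitely supported and is not a point mass. Write $Q=Q_\mu$, $P=Q_{\proj\mu}$, $h=1/P'$ and
\[
\phi(u):=\int_u^1(P-Q).
\]
By (F2), $\phi(0)=\phi(1)=0$. The next lemma is a characterization by integrated residuals, in the tradition of \cite{DR09,GJW01}. For empirical measures, its first assertion is \cite[Theorem 4.7]{MW26}.

\begin{lemma} \label{lem:Psi}
The function $h$ is positive and piecewise affine on $[0,1]$. The solution of
\[
h^2\Psi''=\phi,\qquad\Psi(0)=\Psi(1)=0,
\]
is non-negative and has finitely many zeros, which include the break points of $h$. At each zero $c$,
\[
\Psi'(c)=0,\qquad\phi(c)\geq0,\qquad\liminf_{u\to c}\frac{\Psi(u)}{|u-c|^3}>0.
\]
Moreover, $P(0)<Q(0+)$ and $Q(1-)<P(1)$.
\end{lemma}

\begin{proof}
Extend $h$ to $[0,1]$ by continuity. By (F3), $1/h$ is integrable. Concavity bounds $h$ below by a positive multiple of $\min\{u,1-u\}$, so $\phi/h$ is bounded. Thus $\phi/h^2$ is integrable and $\Psi\in C^1[0,1]$.

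For bounded $\tilde Q\in\cQ_{lc}$ we have $\int\phi\,\tilde Q'=\langle P-Q,\tilde Q\rangle\geq0$, with equality at $\tilde Q=P$. Take $\tilde Q'=1/(h+\delta k_v)$, where $k_v(u)=\min\{u,v\}-uv$, and differentiate at $\delta=0+$. This gives $\Psi(v)=-\int k_v\Psi''\geq0$.

Next insert the representation $h(u)=(1-u)h(0)+uh(1)+\int k_v(u)\,\dd(-h')(v)$ into $\int h\Psi''=\int\phi P'=0$. We obtain
\[
h(0)\Psi'(0)-h(1)\Psi'(1)+\int\Psi\,\dd(-h')=0.
\]
The three terms are non-negative, so they all vanish. Since $\phi'=Q-P$, the function $\phi$ is strictly concave between the jumps of $Q$ and has finitely many zeros. By Rolle's theorem, so does $\Psi$. Hence $h$ is piecewise affine, with break points among the zeros of $\Psi$. Integrability of $1/h$ now forces $h(0),h(1)>0$, so $\Psi'(0)=\Psi'(1)=0$.

At an interior zero, $\Psi'(c)=0$ and $\phi(c)\geq0$ because $\Psi\geq0$. If $\phi(c)>0$, then $\Psi$ grows quadratically at $c$. Suppose that $\phi(c)=0$ and $c<1$. If $Q(c+)\leq P(c)$, then $\phi'$, $\phi$ and $\Psi$ would be negative just to the right of $c$. So $Q(c+)>P(c)$, and $\Psi$ grows cubically on that side. The left side is symmetric. The cases $c=0,1$ give the last assertion.
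\end{proof}

We now pass to the spatial variable $y=P(u)$. Let $f$ and $G$ be the density and distribution function of $\proj\mu$, so that $f=h\circ G$ on the support. Put
\[
T:=Q\circ G,\qquad\psi:=\Psi\circ G,\qquad\gamma:=(\phi\circ G)/f.
\]
The non-decreasing step function $T$ transports $\proj\mu$ to $\mu$. We extend it to $\bR$ without further jumps. By construction,
\begin{equation} \label{eqn:ode}
(\psi'/f)'=\gamma,\qquad(f\gamma)'=(T-y)f.
\end{equation}

Call the zeros of $\psi$ in the support \emph{nodes}, and the closed intervals between consecutive nodes \emph{cells}. At a node, $\psi=\psi'=0$ and $\gamma\geq0$. On a cell $I$ we have $f'=-\beta_If$ for a constant $\beta_I$, and these constants are non-decreasing from left to right. Let $m_b\geq0$ be their increment at an interior node $b$; it equals the jump of $-h'$ at $G(b)$. Finally, set
\[
r_I:=\min\{|I|,1/|\beta_I|\},\qquad\tau^-(b):=(b-T(b-))_+,\qquad\tau^+(b):=(T(b+)-b)_+.
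\]
By Lemma \ref{lem:Psi}, $\tau^-$ vanishes at the first node and $\tau^+$ at the last.

\begin{lemma} \label{lem:cells} { \ }
\begin{enumerate}
\item[(i)] Let $I=[a,b]$ be a cell and $\cL=\partial_y^2(\partial_y+\beta_I)^2$. For smooth $S\geq0$,
\begin{equation} \label{eqn:test}
\begin{split}
\int_IS\,\dd T\leq{}&\int_IS\,\dd y+S(a)\tau^-(a)+S(b)\tau^+(b)\\
&+S'(a)\gamma(a)-S'(b)\gamma(b)+\int_I\frac\psi f\,\cL S\,\dd y,
\end{split}
\end{equation}
with equality if $S(a)=S(b)=0$.
\item[(ii)] Let $b$ be either endpoint of a cell $I$. If $\beta_I>0$, then $\tau^+(b)\leq1/\beta_I$. If $\beta_I<0$, then $\tau^-(b)\leq1/|\beta_I|$.
\item[(iii)] If $b$ is the right endpoint of a cell $J$, then $\tau^-(b)<|J|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $\beta=\beta_I$. Two integrations by parts, with \eqref{eqn:ode}, give
\[
\int_{[a,b]}S\,\dd(T-y)=\big[S(T-y)\big]_{a-}^{b+}-\big[S'\gamma\big]_a^b+\int_I(S''+\beta S')\gamma\,\dd y.
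\]
Substitute $\gamma=(\psi'/f)'$ and integrate by parts twice more. There are no boundary terms, and the last integral becomes $\int_I(\psi/f)\cL S$.

(ii) Let $Y\sim\proj\mu$ and suppose that $b$ is not the last node. Since $\int_{y>b}(y-T)f=f(b)\gamma(b)\geq0$, we have $T(b+)\leq\bE[Y\mid Y>b]$. If $\beta_I>0$, then $e^{\beta_Iy}f(y)$ is non-increasing for $y>b$, so $\bE[Y\mid Y>b]\leq b+1/\beta_I$. The second claim follows by reflection.

(iii) Otherwise $T<y$ inside $J$, so $f\gamma$ decreases strictly to a non-negative value at $b$. This contradicts $\int_J\gamma=0$, which follows from \eqref{eqn:ode}.
\end{proof}

\subsection{Directions in which the projection moves}
For a function $D$ and an interior node $b$, write $[D']_b=D'(b+)-D'(b-)$.

\begin{definition}
A continuous function $D$ on the support of $\proj\mu$ is admissible if:
\begin{enumerate}
\item[(i)] $D'''=\beta_ID''$ on each cell $I$;
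\item[(ii)] the numbers $\cE(I):=\int_I\big(fD^2+\psi\,(D'')^2\big)\dd y$ have sum at most $2$;
\item[(iii)] there are $\theta_b\geq0$ with $\sum_b\theta_b\leq1$ such that $\gamma(b)f(b)[D']_b^2\leq4m_b\theta_b$ at each interior node.
\end{enumerate}
\end{definition}

The terms containing $\psi$ and $\gamma$ record the curvature of the cone $\cQ_{lc}$, as in the second-order sensitivity theory of \cite{BS00}. They are the information that \eqref{eqn:contraction} discards.

\begin{proposition} \label{prop:directions}
Let $P_k\neq P$ be quantile functions of projections of finitely supported, non-degenerate distributions, with $\|P_k-P\|\to0$. Define $\varepsilon_k>0$ by
\[
\varepsilon_k^2=\|P_k-P\|^2+\langle P-Q,P_k-P\rangle.
\]
Then a subsequence of $d_k:=(P_k-P)/\varepsilon_k$ converges locally uniformly on $(0,1)$ to $D\circ P$, where $D$ is admissible.
\end{proposition}

\begin{proof}
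We work in the variable $u$ and identify cells with their images under $G$. Clearly $\varepsilon_k\to0$, and $\|d_k\|\leq1$ by \eqref{eqn:foc}. Let $h_k=1/P_k'$ and
\[
w_k:=h^2(P_k-P)'=h^2/h_k-h.
\]
By Lemma \ref{lem:Psi}, $w_k$ is continuous and piecewise smooth on $[0,1]$. Let $\rho_k$ be the restriction of the measure $\dd w_k'$ to the open cells. Since $h$ is affine on each cell,
\begin{equation} \label{eqn:rho}
\dd\rho_k=2h_k\big((h/h_k)'\big)^2\dd u+(h/h_k)^2\,\dd(-h_k')\geq0.
\end{equation}
Integration by parts gives
\begin{equation} \label{eqn:penalty}
\int\Psi\,\dd\rho_k=\int\Psi''w_k\,\dd u=\langle P-Q,P_k-P\rangle\leq\varepsilon_k^2.
\end{equation}

\emph{Step 1: Inside the cells.}
On a compact subinterval of an open cell, $\Psi$ is bounded away from zero. By \eqref{eqn:penalty}, the measure $(h^2d_k')''=\rho_k/\varepsilon_k$ has mass $O(\varepsilon_k)$ there. So $d_k$ is within $o(1)$, in $W^{2,\infty}$, of the three-dimensional space of solutions of $(h^2d')''=0$. Since $\|d_k\|\leq1$, a subsequence converges in $W^{2,\infty}_{\rm loc}$ on every open cell to such a solution $d$, with $\|d\|\leq1$.

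Put $D=d\circ G$. The equation for $d$ becomes $D'''=\beta_ID''$, and $\int fD^2\leq1$. The identity $h/h_k=1+\varepsilon_khd_k'$ shows that $h_k\to h$ on the open cells, and hence, by concavity, on $(0,1)$. Insert this identity into \eqref{eqn:rho} and \eqref{eqn:penalty}. Fatou's lemma yields
\[
2\sum_I\int_I\psi\,(D'')^2\dd y=2\int\Psi h\big((hd')'\big)^2\dd u\leq1,
\]
where the last integral is over the open cells. This proves (i) and (ii).

\emph{Step 2: The mass of $\rho_k$ near a node.}
Let $b$ be an interior node and $c=G(b)$. Choose $U=(c-\eta,c+\eta)$ so small that these neighborhoods have disjoint closures inside $(0,1)$, and so that on $U$
\begin{equation} \label{eqn:growth}
\Psi(u)\geq\tfrac14\Psi''(c)(u-c)^2,\qquad\Psi(u)\geq\kappa|u-c|^3
\end{equation}
for some $\kappa>0$. By Step 1, $\dd w_k'(U)\to0$. The atom of $\dd w_k'$ at $c$ is at least $-m_b(2h(c)/h_k(c)-1)$, because $h_k$ is concave. Hence
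\begin{equation} \label{eqn:mass}
\rho_k(U)\leq m_b+o(1).
\end{equation}

\emph{Step 3: Passing through a node.}
Let $\ell_k^\pm$ be the tangent lines of $w_k$ at $c\pm\eta$, taken from inside $U$. By Step 1, $\ell_k^\pm/\varepsilon_k$ converges to the affine function $h^2d'$ on the corresponding side of $c$. For $c\leq u\leq c+\eta$,
\[
w_k(u)-\ell_k^+(u)=\int_{(u,c+\eta)}(v-u)\,\dd\rho_k(v),
\]
and the symmetric formula holds on the left. The $L^1(U)$ distance between $w_k$ and these two lines is therefore
\[
\frac12\int_U(v-c)^2\dd\rho_k\leq\frac12\rho_k(U)^{1/3}\Big(\int_U|v-c|^3\dd\rho_k\Big)^{2/3}=O(\varepsilon_k^{4/3})=o(\varepsilon_k).
\]
So $d_k'\to d'$ in $L^1(U)$. It follows that $d$ extends continuously to $c$ and that $d_k\to d$ uniformly on $U$.

Continuity of $w_k$ at $c$ gives $\ell_k^-(c)-\ell_k^+(c)=\int_U(v-c)\dd\rho_k$. By the Cauchy--Schwarz inequality and \eqref{eqn:growth},
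\[
\Psi''(c)\big(\ell_k^+(c)-\ell_k^-(c)\big)^2\leq4\rho_k(U)\int_U\Psi\,\dd\rho_k.
\]
Along a further subsequence, let $\theta_b=\lim\varepsilon_k^{-2}\int_U\Psi\,\dd\rho_k$. These limits have sum at most $1$ by \eqref{eqn:penalty}. Divide the last display by $\varepsilon_k^2$ and use \eqref{eqn:mass}. Since $\Psi''(c)=\gamma(b)/f(b)$ and the jump of $h^2d'$ at $c$ is $f(b)[D']_b$, we obtain (iii).
\end{proof}

\subsection{A trace inequality} \label{sec:trace}
Changing the weights of $\mu$ moves the jumps of $Q$. We must therefore control admissible functions at the jumps of $T$, with a constant that does not depend on $\mu$.

Let $[x_-,x_+]$ be the convex hull of the support of $\mu$. For $x_-\leq x<x_+$, put
\[
y(x):=P(F_\mu(x)),\qquad\bar F_\mu(x):=\min\{F_\mu(x),1-F_\mu(x)\}.
\]
Then $\int g\,\dd T=\int_{x_-}^{x_+}g(y(x))\dd x$ for every $g$.

\begin{proposition} \label{prop:trace}
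If $\|Q\|\leq\sigma$ and $D$ is admissible, then
\[
\int_{x_-}^{x_+}D(y(x))^2\,\frac{\bar F_\mu(x)}{\omega_\sigma(x)}\,\dd x\lesssim1.
\]
\end{proposition}

\begin{proof}
Let $\cE^*(I)$ be the sum of $\cE$ over $I$ and its neighboring cells, plus the sum of $\theta_b$ over the interior nodes in $I$. Then $\sum_I\cE^*(I)\leq8$.

Under a dilation of the line by a factor $\lambda$, the functions $f,\gamma,\psi$ are multiplied by $\lambda^{-1},\lambda^2,\lambda^3$. If the values of $D$ are kept, then $\cE(I)$, $\theta_b$ and $\int_IfD^2\dd T$ do not change. Translations and reflections also preserve them. We use these changes of variable freely in Steps 1--5.

\emph{Step 1: An inverse inequality.} For every cell $I$ and $y\in I$,
\begin{equation} \label{eqn:inverse}
r_If(y)\big(D(y)^2+r_I^2D'(y)^2+r_I^4D''(y)^2\big)\lesssim\cE(I),
\end{equation}
with derivatives taken within $I$. To see this, rescale a subinterval of length $r_I$ containing $y$ to $[0,1]$. There $f$ varies by a factor at most $e$, and $D'''=\beta D''$ with $|\beta|\leq1$. The $C^2$ and $L^2$ norms on the solution space are equivalent, uniformly in such $\beta$ by compactness.

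\emph{Step 2: Displacement at a node.} Let $a$ be the right endpoint of a cell $J$, and let $\tau=\tau^-(a)$. We claim that
\begin{equation} \label{eqn:neighbor}
\tau f(a)\big(D(a)^2+r_J^2D'(a-)^2\big)\lesssim\cE(J).
\end{equation}
If $\tau\leq r_J$, use \eqref{eqn:inverse}. Otherwise, Lemma \ref{lem:cells}(ii) and (iii) force $\beta_J>0$ and $r_J=1/\beta_J$. Normalize so that $\beta_J=1$ and $J=[0,\ell]$. Then $1<\tau<\ell=a$, and $D=c_0+c_1y+c_2e^{y-\ell}$ on $J$.

On $[a-\frac12,a]$ we have $y-T(y)\geq\tau/2$ and $f\asymp f(a)$. Integrating \eqref{eqn:ode} backwards from $a$ gives $\psi(y)\gtrsim\tau f(a)(a-y)^3$ there. Hence $\tau f(a)c_2^2\lesssim\int_J\psi\,(D'')^2$. Linear independence of $1,y,e^y$ on $[0,1]$ gives $f(0)(c_0^2+c_1^2)\lesssim\cE(J)$. Finally,
\[
\tau f(a)(1+\ell)^2\leq f(0)\,\ell(1+\ell)^2e^{-\ell}\lesssim f(0).
\]
These three estimates prove \eqref{eqn:neighbor}.

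\emph{Step 3: Boundary terms.} For a cell $I=[a,b]$, write $r=r_I$, $\tau=\tau^-(a)$ and
\[
B^-(I):=f(a)\Big((r+\tau)D(a)^2+r\big(r^2+\gamma(a)\big)D'(a+)^2\Big).
\]
Define $B^+(I)$ at $b$ by reflection. We claim that
\begin{equation} \label{eqn:boundary}
\gamma(a)\lesssim r(r+\tau)\quad\Longrightarrow\quad B^-(I)\lesssim\cE^*(I).
\end{equation}
If $\tau\leq r$, use \eqref{eqn:inverse}. If $\tau>r$, there is a cell $J$ to the left of $a$, and $|J|>r$ by Lemma \ref{lem:cells}(iii). Moreover $|\beta_J|\leq1/r$. This follows from $\beta_J\leq\beta_I$ if $\beta_J\geq0$, and from Lemma \ref{lem:cells}(ii) if $\beta_J<0$. Thus $r_J\geq r$ and $m_a\leq2/r$. Since $\gamma(a)\lesssim r\tau$,
\[
B^-(I)\lesssim r^3f(a)D'(a+)^2+\tau f(a)\big(D(a)^2+r_J^2D'(a-)^2\big)+r\gamma(a)f(a)[D']_a^2.
\]
The first two terms are controlled by \eqref{eqn:inverse} and \eqref{eqn:neighbor}, and the third is at most $8\theta_a$.

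\emph{Step 4: Short cells.} Suppose that $|\beta_I||I|\leq1$. We show that
\begin{equation} \label{eqn:short}
\int_IfD^2\dd T\lesssim\cE^*(I).
\end{equation}
Normalize so that $I=[0,1]$ and $\beta=\beta_I\in[-1,1]$. By Rolle's theorem, a non-zero solution of $\cL S=0$ has at most three zeros, counted with multiplicity. If it is not constant, its derivative has at most two. So there are unique solutions $H,K$ with a double zero at $1$ and
\[
H(0)=1,\quad H'(0)=0,\qquad K(0)=0,\quad K'(0)=1.
\]
Neither $K$ nor $H'$ has zeros beyond those prescribed, counting multiplicity. By compactness in $\beta$,
\[
H\asymp(1-y)^2,\qquad K\asymp y(1-y)^2.
\]
Now \eqref{eqn:test} gives
\[
\int_IH\,\dd T\lesssim1+\tau^-(0),\qquad\int_IK\,\dd T=\int_IK\,\dd y+\gamma(0).
\]
As $K\lesssim H$, the hypothesis of \eqref{eqn:boundary} holds. The reflected statements hold at $1$.

Write $D=D(0)+D'(0)y+cW$, where $W''=e^{\beta y}$ and $W(0)=W'(0)=0$. Then $W\asymp y^2$, so $|c|\lesssim|D(0)|+|D'(0)|+|D(1)|$. Using this on $[0,\frac12]$ and its reflection on $[\frac12,1]$, we get
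\[
D(y)^2\lesssim(1-y)^2\big(D(0)^2+yD'(0)^2\big)+y^2\big(D(1)^2+(1-y)D'(1)^2\big).
\]
Therefore $\int_IfD^2\dd T\lesssim B^-(I)+B^+(I)\lesssim\cE^*(I)$.

\emph{Step 5: Long cells.} Suppose that $I=[a,b]$ and $\beta_I|I|>1$; negative $\beta_I$ is handled by reflection. With $L_I(x):=\log(e+\beta_I(x-a)_+)$, we show that
\begin{equation} \label{eqn:long}
\int_{\{x:\,y(x)\in I\}}\frac{f(y(x))D(y(x))^2}{L_I(x)}\dd x\lesssim\cE^*(I).
\end{equation}
Normalize so that $\beta_I=1$ and $I=[0,\ell]$, with $\ell>1$. Then $f=f(0)e^{-y}$, and $\tau^+(\ell)\leq1$ by Lemma \ref{lem:cells}(ii). Write
\[
D=D(0)+D'(0)y+cW,\qquad W=e^y-1-y.
\]
The functions $e^{-y}+ye^{-\ell}$ and $y(e^{-y}+\ell e^{-\ell})$ solve $\cL S=0$ and have $S'(\ell)\geq0$. The first has $S'(0)\leq e^{-1}-1$. Inserting them in \eqref{eqn:test} gives
\begin{equation} \label{eqn:moments}
\gamma(0)+\int_Ie^{-y}\dd T\lesssim1+\tau^-(0),\qquad\int_Iye^{-y}\dd T\lesssim1+\gamma(0).
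\end{equation}
In particular, the hypothesis of \eqref{eqn:boundary} holds.

Next take $S=e^{-y}W^2$. It satisfies $S(0)=S'(0)=0$, $S'\geq0$, $S\leq e^y$ and $\cL S=4e^y+2e^{-y}\leq6e^y$. Since $D''=ce^y$, \eqref{eqn:test} and \eqref{eqn:inverse} give
\begin{equation} \label{eqn:far.end}
\int_If\,(cW)^2\dd T\leq2f(\ell)D''(\ell)^2+6\int_I\psi\,(D'')^2\dd y\lesssim\cE(I).
\end{equation}

It remains to prove that
\begin{equation} \label{eqn:log.term}
\int_{\{x:\,y(x)\in I\}}\frac{y(x)^2e^{-y(x)}}{L_I(x)}\dd x\lesssim1+\gamma(0).
\end{equation}
Where $y(x)\leq4L_I(x)$, use \eqref{eqn:moments}. Where $y(x)>4L_I(x)$ and $x\geq0$, the integrand is $\lesssim e^{-y(x)/2}\leq(e+x)^{-2}$. The remaining $x$ satisfy $x<0$ and $y(x)>1$, so they lie in $[T(1-),0)$. The integrand is bounded, so it suffices to bound $\zeta:=-T(1-)$ when $\zeta>0$. In that case \eqref{eqn:ode} gives $\gamma(y)\leq e\gamma(0)-\zeta y$ on $[0,1]$. From
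\[
0\leq\psi(1)=\int_0^1f(z)\int_0^z\gamma(y)\,\dd y\,\dd z
\]
we conclude that $\zeta\lesssim\gamma(0)$. This proves \eqref{eqn:log.term}.

By \eqref{eqn:moments}--\eqref{eqn:log.term} and $L_I\geq1$, the left-hand side of \eqref{eqn:long} is $\lesssim B^-(I)+\cE(I)\lesssim\cE^*(I)$.

\emph{Step 6: Summation.} Return to the original variables. Let $y_*$ be a mode of $f$ and put $s=1/f(y_*)$. A density bounded by $1/s$ has variance at least $s^2/12$, and $\|P\|\leq\sigma$, so $s\lesssim\sigma$. Concavity gives $h(u)\geq\min\{u,1-u\}/s$. It also gives $h\geq1/(2s)$ between $G(y_*)$ and $1/2$, whence $|y_*|\leq|P(1/2)|+s\lesssim\sigma$. Consequently,
\[
\bar F_\mu(x)\leq sf(y(x)),\qquad s\leq\omega_s(x-y_*)\lesssim\omega_\sigma(x).
\]
If $y(x)$ lies in a short cell, we use the resulting bound $\bar F_\mu(x)/\omega_\sigma(x)\lesssim f(y(x))$.

Suppose that $y(x)$ lies in a long cell $I=[a,b]$ with $\beta_I>0$. Then $a\geq y_*$ and $1-G\leq f/\beta_I$ on $I$. For $s'=\min\{s,1/\beta_I\}$ we thus have
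\[
\bar F_\mu(x)\leq s'f(y(x)),\qquad s'L_I(x)\leq\omega_{s'}(x-y_*)\leq\omega_s(x-y_*)\lesssim\omega_\sigma(x).
\]
So $\bar F_\mu(x)/\omega_\sigma(x)\lesssim f(y(x))/L_I(x)$, and symmetrically if $\beta_I<0$. Summing \eqref{eqn:short} and \eqref{eqn:long} over the cells finishes the proof.
\end{proof}

\subsection{Proof of the stability inequality}

\begin{proof}[Proof of Theorem \ref{thm:stability}]
Let $A$ be the integral in \eqref{eqn:stability}. Assume first that $\mu_0\neq\mu_1$ are finitely supported. Let $F_t$ and $Q_t$ be the distribution and quantile functions of $\mu_t=(1-t)\mu_0+t\mu_1$, and let $P_t=Q_{\proj\mu_t}$. The curve $t\mapsto P_t$ is continuous in $L^2$ by (F2). For $0<t<1$, the $\mu_t$ are non-degenerate and have a common support, with convex hull $[x_-,x_+]$.

Fix $t\in(0,1)$, and let $t_k\to t$ with $P_{t_k}\neq P_t$. Apply Proposition \ref{prop:directions} to $\mu=\mu_t$ and $P_k=P_{t_k}$, and pass to the subsequence that it provides. Condition \eqref{eqn:foc} for $\mu_{t_k}$ gives
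\[
\varepsilon_k^2=\langle P_{t_k}-Q_t,P_{t_k}-P_t\rangle\leq\langle Q_{t_k}-Q_t,P_{t_k}-P_t\rangle.
\]
Since $Q_t(u)=x_-+\int_{x_-}^{x_+}\mathbf 1_{\{F_t(x)<u\}}\dd x$, it follows that
\[
\|P_{t_k}-P_t\|\leq\varepsilon_k\leq\langle Q_{t_k}-Q_t,d_k\rangle=\int_{x_-}^{x_+}\int_{F_{t_k}(x)}^{F_t(x)}d_k(u)\,\dd u\,\dd x.
\]
On $[x_-,x_+)$, the function $F_t$ takes finitely many values, all in $(0,1)$. Local uniform convergence of $d_k$, the Cauchy--Schwarz inequality and Proposition \ref{prop:trace} give
\begin{align*}
\limsup_k\frac{\|P_{t_k}-P_t\|}{|t_k-t|}&\leq\int_{x_-}^{x_+}|F_1-F_0|\,|D(y(x))|\,\dd x\\
&\lesssim\Big(\int_{x_-}^{x_+}\frac{(F_1-F_0)^2}{\bar F_{\mu_t}}\,\omega_\sigma\,\dd x\Big)^{1/2}
\leq\Big(\frac A{\min\{t,1-t\}}\Big)^{1/2}.
\end{align*}
The sequence $(t_k)$ was arbitrary, so this bounds the upper Dini derivative of the continuous function $t\mapsto\|P_t-P_0\|$ at every $t\in(0,1)$. The bound is continuous and integrable in $t$. Hence $\|P_1-P_0\|\lesssim\sqrt A$.

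For general $\mu_0,\mu_1$, round towards zero onto the grid $k^{-1}\mathbb Z\cap[-k,k]$. Second moments do not increase, and the rounded distributions converge in $\cW_2$ as $k\to\infty$. The integrands in \eqref{eqn:stability} converge almost everywhere. They are dominated by the integrable function $\omega_\sigma(x)\,(\mu_0+\mu_1)(\{z:|z|\geq|x|\})$. The inequality passes to the limit by (F2).
\end{proof}

\section{Minimax rates} \label{sec:rates}

The misspecified rates are governed by one parameter, which plays the role of the size of the largest observation. For $R\geq2$, let
\[
\cM_{n,R}:=\Big\{\mu:\int x^2\dd\mu\leq1,\quad\int_{|x|>R}x^2\dd\mu\leq\frac{R^2}n\Big\}.
\]

\begin{theorem} \label{thm:general}
For $2\leq R\leq\sqrt n$, with universal constants,
\[
\cR_n(\cM_{n,R})\asymp\sup_{\mu^*\in\cM_{n,R}}\bE\big[\cW_2^2(\hat\mu_n,\proj\mu^*)\big]\asymp\frac{R\log R}n.
\]
\end{theorem}

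\begin{proof}
For $R<1000$, the lower bound follows from \eqref{eqn:parametric}. Otherwise, apply Corollary \ref{cor:lower} with $M=R$ and $\epsilon=R^{-2}$. The distributions \eqref{eqn:family} have second moment at most $3$ and support in $[0,R]$. After a dilation by $1/2$ they belong to $\cM_{n,R}$.

For the upper bound, apply Theorem \ref{thm:stability} to $\mu_n$ and $\mu^*$ with the random scale $\sigma^2=\max\{1,\int x^2\dd\mu_n\}$. Note that $\bE\sigma^2\leq2$. Let $F_n$ and $F$ be the two distribution functions, and put $Y(x)=\chi(F_n(x),F(x))$ and $v=\min\{F(x),1-F(x)\}$. Then
\[
Y\leq\min\{|F_n-F|,\ (F_n-F)^2/v\}.
\]
The binomial moments satisfy $\bE(F_n-F)^2\leq v/n$ and $\bE(F_n-F)^4\leq3v^2/n^2+v/n^3$. Using the first when $nv<1$ and the second otherwise, we get $\bE Y^2\leq4/n^2$. Since $\omega_\sigma(x)\leq\sigma\log(e+R)$ for $|x|\leq R$, the Cauchy--Schwarz inequality gives
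\[
\bE\int_{|x|\leq R}Y\omega_\sigma\,\dd x\lesssim\frac{R\log R}n.
\]

For $|x|>R$, concavity of the logarithm gives $\omega_\sigma(x)\leq\sigma\log(e+R)+|x|/R$. Bound $Y$ by the sum of the tail probabilities of $\mu_n$ and $\mu^*$. With $Z_j=\int_{|x|>R}|x|^j\dd(\mu_n+\mu^*)$, this yields
\[
\int_{|x|>R}Y\omega_\sigma\,\dd x\leq\sigma Z_1\log(e+R)+Z_2/R.
\]
By the definition of $\cM_{n,R}$, we have $\bE Z_2\leq2R^2/n$, $\bE Z_1\leq2R/n$ and $\operatorname{Var}Z_1\leq R^2/n^2$. So the right-hand side also has expectation $\lesssim(R\log R)/n$.
\end{proof}

\begin{theorem} \label{thm:rates}
As $n\to\infty$, both $\cR_n(\cM)$ and $\sup_{\mu^*\in\cM}\bE[\cW_2^2(\hat\mu_n,\proj\mu^*)]$ have order
\begin{enumerate}
\item[(i)] $n^{-1+1/q}\log n$, if $\cM=\{\mu:\int|x|^q\dd\mu\leq1\}$ with $2\leq q<\infty$;
\item[(ii)] $(\log n)(\log\log n)/n$, if $\cM=\{\mu:\int e^{|x|}\dd\mu\leq2\}$;
\item[(iii)] $1/n$, if $\cM=\{\mu:\mu([-1,1])=1\}$;
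\item[(iv)] $(\log n)/n$, if $\cM$ consists of the log-concave distributions with variance at most $1$.
\end{enumerate}
The constants in (i) depend only on $q$, and the others are universal.
\end{theorem}

\begin{proof}
Let $n$ be large. In (i)--(iii), all second moments are at most $1$.

(i) For $R=n^{1/q}$ we have $\int_{|x|>R}x^2\dd\mu\leq R^{2-q}=R^2/n$, so Theorem \ref{thm:general} gives the upper bound. For the lower bound, use Corollary \ref{cor:lower} with $M=n^{1/q}$ and $\epsilon=1/n$. The $q$-th moment of $\lambda_\theta$ is at most $\Gamma(q+1)+1$, so a dilation depending only on $q$ places the family in $\cM$.

(ii) For $R=\log(2n)$ we have $\int_{|x|>R}x^2\dd\mu\leq2R^2e^{-R}=R^2/n$, which gives the upper bound. For the lower bound, take $M=2\log n$ and $\epsilon=1/n$. Then $\int e^{x/2}\dd\lambda_\theta\leq3$, so $\int e^{x/4}\dd\lambda_\theta\leq2$, and a dilation by $1/4$ suffices.

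(iii) Combine Theorem \ref{thm:general} for $R=2$ with \eqref{eqn:parametric}.

(iv) The lower bound is Proposition \ref{prop:well}. The upper bound is \cite[Proposition 4.5(i)]{MW26}, which states that $\bE[\cW_2^2(\hat\mu_n,\mu^*)]\lesssim\operatorname{Var}(\mu^*)(\log n)/n$ for log-concave $\mu^*$ and $n\geq2$.
\end{proof}

\begin{remark}[The monotone constraint] \label{rmk:monotone}
Theorem \ref{thm:rates}(i) does not extend to every displacement convex model. The distributions $(1-\theta)\delta_0+\theta\,\mathrm{Unif}(0,n^{1/q})$, for $\theta\in\{0,1/(8n)\}$, belong to the closed monotone model of \cite{MW26} and have $q$-th moment at most $1$. They satisfy $d_H^2\leq1/(4n)$ and $\cW_2^2=n^{-1+2/q}/24$. By Le Cam's method, no estimator can improve the second term of \eqref{eqn:old.rate} for that model.
\end{remark}

\section{Discussion} \label{sec:discussion}

On the line, the quadratic log-concave projection estimator attains the minimax rate in each of the four classes above, without tuning and without knowledge of the class. Three questions remain.
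\begin{enumerate}
\item[1.] Our least favorable distributions depend on $n$. For a fixed $\mu^*$, Theorem \ref{thm:general} gives an upper bound, but it does not identify the exact rate or a limit law.
\item[2.] For the monotone constraint, Remark \ref{rmk:monotone} shows that \eqref{eqn:old.rate} is sharp when $2<q<4$. We have not treated the term $n^{-1/2}$, which dominates when $q>4$.
\item[3.] The proof of Theorem \ref{thm:stability} uses both the quantile representation and the quadratic cost. It would be interesting to find its counterpart for $\cW_p$ with $p\neq2$, and for the $s$-concave models considered in \cite{ZM26}.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{BS21} R.~F. Barber and R.~J. Samworth. Local continuity of log-concave projection, with applications to estimation under model misspecification. \emph{Bernoulli}, 27:2437--2472, 2021.

\bibitem{BJGR19} E.~Bernton, P.~E. Jacob, M.~Gerber and C.~P. Robert. On parameter estimation with the Wasserstein distance. \emph{Information and Inference}, 8:657--676, 2019.

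\bibitem{BL19} S.~Bobkov and M.~Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. \emph{Mem. Amer. Math. Soc.}, 261(1259), 2019.

\bibitem{BS00} J.~F. Bonnans and A.~Shapiro. \emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.

\bibitem{DR09} L.~D\"umbgen and K.~Rufibach. Maximum likelihood estimation of a log-concave density and its distribution function: basic properties and uniform consistency. \emph{Bernoulli}, 15:40--68, 2009.

\bibitem{DSS11} L.~D\"umbgen, R.~Samworth and D.~Schuhmacher. Approximation by log-concave distributions, with applications to regression. \emph{Ann. Statist.}, 39:702--730, 2011.

\bibitem{FG15} N.~Fournier and A.~Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields}, 162:707--738, 2015.

\bibitem{GJW01} P.~Groeneboom, G.~Jongbloed and J.~A. Wellner. Estimation of a convex function: characterizations and asymptotic theory. \emph{Ann. Statist.}, 29:1653--1698, 2001.

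\bibitem{J12} B.~Jourdain. Equivalence of the Poincar\'e inequality with a transport-chi-square inequality in dimension one. \emph{Electron. Commun. Probab.}, 17, 2012.

\bibitem{MW26} T.~Matsuda and T.-K.~L. Wong. Shape-constrained density estimation with Wasserstein projection. arXiv:2603.08939, 2026. Numbering refers to the version of March 2026.

\bibitem{NB22} J.~Niles-Weed and Q.~Berthet. Minimax estimation of smooth densities in Wasserstein distance. \emph{Ann. Statist.}, 50:1519--1540, 2022.

\bibitem{P18} R.~Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.}, 24:1489--1501, 2018.

\bibitem{T09} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{ZM26} M.~Zobel and A.~Munk. Structure preservation of $2$-Wasserstein barycenters on the real line with applications to log-concave distributions. arXiv:2611.30633, 2026.

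\end{thebibliography}

\end{document}
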